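# How Small Must Safe Exploration Be? Sharp Thresholds for Policy Gradients through Interior-Point MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the deterministic policy gradient method of Gros and Zanon. Its policy is computed by an interior-point method with barrier parameter $\tau$, and it explores safely by disturbing the cost gradient with variance $\sigma$. Its critic is corrected for the mean and covariance of the resulting inputs. The method is consistent for $\sigma\to0$ at fixed $\tau$. We determine exactly along which paths $(\sigma,\tau)\to(0,0)$ consistency remains guaranteed. For nonlinear constraints, the sensitivity-based corrections require $\sigma=o(\tau^3)$. The exact moments require $\sigma=o(\tau^2)$, and no correction does better. For linear MPC with polyhedral constraints, the three thresholds become $\tau^2$, $\tau/\log(1/\tau)$ and $\tau$. Above its threshold, the estimate can diverge with the wrong sign, even with infinite data, an exact baseline and a cost linear in the input.

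## I. Introduction

Model Predictive Control (MPC) allows Reinforcement Learning (RL) to work with policies that satisfy hard constraints. The exploration must then satisfy these constraints too. It is in general neither centred nor isotropic, which biases the compatible critic of the deterministic policy gradient method [2].

Gros and Zanon [1] explore by adding a Gaussian disturbance of variance $\sigma$ to the gradient of the MPC cost. They correct the critic with estimates of the mean and covariance of the exploration. These estimates come from the sensitivities of the MPC solution, smoothed by a barrier of weight $\tau$.

Both parameters should be small, since $\sigma$ measures the departure from the policy and $\tau$ the departure from the intended MPC scheme. The analysis in [1] lets $\sigma\to0$ at fixed $\tau$. It warns that a smaller $\tau$ may call for a smaller $\sigma$, without giving a relation between them.

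In this paper, we ask what that relation is, and how far better corrections can relax it. We prove that the bias is guaranteed to vanish if and only if $\sigma/\sigma_\star(\tau)\to0$, with $\sigma_\star$ given in Table I.

**Table I. Critical variance $\sigma_\star(\tau)$.**

| Corrections | General constraints | Polyhedral linear MPC |
|---|---|---|
| From sensitivities, as in [1] | $\tau^3$ | $\tau^2$ |
| Exact mean and covariance | $\tau^2$ | $\tau/\log(1/\tau)$ |
| Best possible | $\tau^2$ | $\tau$ |

The barrier smooths the solution on a scale $\sqrt\tau$, so one might expect $\sigma\ll\tau$ to suffice. The method of [1] needs two more powers of $\tau$.

The moment correction is developed further in [3], while [4] tightens the constraints so that an isotropic exploration fits. To our knowledge, the joint limit has not been characterized before.

Two other works are close to ours. Liu, He and Tsai [5] showed that curvature contaminates the normal coefficient of a linear regression on a manifold, and that noise off the manifold regularizes it. This is the mechanism of our lower bound $\tau^2$ in the first column. The threshold $\tau^3$ has another cause, since it occurs for linear targets, and the second column involves no curved constraint. Pfrommer et al. [6] bound the first two state derivatives of linear barrier MPC. We need higher derivatives, measured relative to a Jacobian that degenerates as $\tau\to0$.

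Section II recalls the method and states our assumptions. Section III bounds the sensitivities, and Section IV the bias. Section V proves that the thresholds are sharp. Section VI shows that a known exploration scheme from bandit optimization avoids them.

## II. Background on the corrected policy gradient

### A. Interior-point policy and exploration

After elimination of the model dynamics, the disturbed MPC problem at state $s$ with parameters $\theta$ is

$$\min_u\ \Phi(u,s,\theta)+d^\top\Pi u\qquad\text{s.t.}\quad h(u,s,\theta)\le0 .$$

Here $\Pi u\in\mathbb R^{n_a}$ is the first input, and $d\sim\mathcal N(0,\sigma\Sigma)$ for a fixed $\Sigma\succ0$. The relaxed solution $u(d)$ satisfies $h<0$ and

$$\nabla F(u)+\Pi^\top d=0,\qquad F=\Phi-\tau\sum_i\log(-h_i). \tag{1}$$

Its multipliers are $\mu_i=\tau/|h_i|$. We write $g(d)=\Pi u(d)$. The policy is $\pi=g(0)$, and the exploration is $e=g(d)-\pi$. At $d=0$, define

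$$H=\nabla^2F=\nabla^2\Phi+\sum_i\mu_i\nabla^2h_i+\frac1\tau\sum_i\mu_i^2\nabla h_i\nabla h_i^\top,\qquad K=\Pi H^{-1}\Pi^\top. \tag{2}$$

Then $\partial g/\partial d=-K$ at $d=0$.

The symbols $\mathbb E$, $\operatorname{Cov}$ and the $L^p$ norm $\|\cdot\|_p$ refer to $d$ at a fixed state. We set $\eta=\mathbb Ee$ and $\Sigma_e=\operatorname{Cov}(e)$. The symbol $\mathbb E_\rho$ also averages over a state distribution $\rho$.

### B. Compatible critic and corrections

Let $Q$ and $V$ be the action-value and value functions of the relaxed policy $\pi$, for a stage cost $L$ and a discount factor $\gamma<1$. Put

$$P=\nabla_\theta\pi\in\mathbb R^{n_\theta\times n_a},\qquad G=\nabla_aQ(s,\pi).$$

Let $J$ be the expected discounted cost multiplied by $1-\gamma$. Then $\nabla J=\mathbb E_\rho[PG]$, where $\rho$ is the discounted state distribution [2].

The critic of [1] fits $w^\top PM(e-c)$ to $Q-\hat V$ by least squares. Here $\hat V$ is a baseline, and the symmetric matrix $M(s)$ and the vector $c(s)$ are the corrections. With infinite data, the method computes $w$ and the gradient estimate from

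$$\mathbb E_\rho\Big[PM(e-c)\big(Q-\hat V-w^\top PM(e-c)\big)\Big]=0,\qquad \widehat{\nabla J}=\mathbb E_\rho[PMP^\top]\,w. \tag{3}$$

Under the assumptions below, $g$ is a local diffeomorphism, so $\Sigma_e\succ0$. All solutions $w$ therefore give the same estimate. We study the bias

$$b=\widehat{\nabla J}-\mathbb E_\rho[PG].$$

The *sensitivity-based* corrections of [1] are

$$c=\frac\sigma2\sum_{i,j}\Sigma_{ij}\frac{\partial^2g}{\partial d_i\partial d_j}(0),\qquad M=(K\Sigma K)^{-1}. \tag{4}$$

The factor $\sigma$ in $c$ is missing from the statement in [1], but appears in its proof. The *exact* corrections are

$$c=\eta,\qquad M=\sigma\Sigma_e^{-1}. \tag{5}$$

Our upper bounds allow $\rho$ to be the state distribution of either the deterministic or the exploring policy. If the transition law is Lipschitz in the input in total variation, a step-by-step coupling bounds the distance between the two by a multiple of $\sup_s\mathbb E|e|$. This adds only $O(\sqrt\sigma)$ to the bounds. In our examples the two distributions coincide.

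### C. Assumptions

Throughout, $\tau$ is small, and $C$ denotes constants independent of $s$, $\sigma$ and $\tau$.

**Assumption 1.** At every state:

a. The derivatives of $\Phi$ and $h$ in $u$ of orders one to five are continuous and bounded by $C$ on the unit ball around $u(0)$.

b. At $d=0$, we have $\mu_i\le C$, $H\succeq I/C$ and $\|P\|\le C$.

c. The solution $u(d)$ is continuous for $|d|\le\sqrt\tau/C$, and $|e|\le C(1+|d|)$ for all $d$.

d. The function $Q(s,\cdot)$ has a $C$-Lipschitz gradient on $\mathbb R^{n_a}$, and $|G|+|V-\hat V|\le C$.

*Remark.* Neither convexity nor strict complementarity is assumed. Item c and the bound on $H$ are automatic for convex constraints and a uniformly strongly convex cost.

From (2) and Assumption 1,

$$\|K\|\le C,\qquad \|K^{-1}\|\le\|H\|\le C/\tau. \tag{6}$$

For linear MPC we use the complementarity margin

$$\omega=\min\Big\{1,\ \min_i\,(\mu_i+|h_i|)\Big\}\ \ge\sqrt\tau ,$$

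evaluated at $d=0$ unless an argument is shown.

**Assumption 2.** The cost $\Phi$ is quadratic in $u$ with Hessian $W\succ0$, and each $h_i$ is affine in $u$ with gradient $\alpha_i$. Neither $W$ nor $\alpha_i$ depends on $s$. Moreover, $\rho(\omega\le t)\le Ct$ for all $t>0$.

*Remark.* The last condition holds if $\rho$ has a bounded density on a compact set where the active constraint gradients are linearly independent, and strict complementarity holds almost everywhere. Indeed, the margin $\omega_0$ of the unrelaxed problem is then piecewise affine [9] and almost everywhere positive, so $\rho(\omega_0\le t)\le Ct$. The relaxed primal solution is within $O(\sqrt\tau)$ of the unrelaxed one, and linear independence transfers this bound to the multipliers. Hence $\omega_0\le\omega+C\sqrt\tau\le C\omega$.

We call Assumption 1 the *general case*, and Assumptions 1 and 2 together the *polyhedral case*.

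## III. Sensitivities of the relaxed solution

The corrections divide by $K$, so the relevant variable is the normalized exploration

$$z=K^{-1}e=-d+\zeta(d).$$

The function $\zeta$ and its first derivative vanish at $0$. Let $\zeta_j$ be its Taylor term of degree $j$. We set

$$(\Lambda,\nu)=\begin{cases}(1/\tau,\ \sqrt\tau)&\text{in the general case,}\\ (1/\omega,\ \omega)&\text{in the polyhedral case.}\end{cases}$$

In both cases, $1\le1/\nu\le\Lambda$.

**Proposition 1.** *Let $\sigma\le\tau^2$ in the general case, or $\sigma\le\tau$ in the polyhedral case. Then, for $k=2,3,4$,*

$$\|\zeta_k\|_4+\Big\|\zeta-\sum_{2\le j<k}\zeta_j\Big\|_4\le C\Lambda\nu^{2-k}\sigma^{k/2}. \tag{7}$$

*In the polyhedral case this also holds for $k=5$.*

*Proof.* **General case.** We use the local coordinates of interior-point theory [10]:

$$u=u(0)+\sqrt\tau H^{-1/2}y,\qquad f(y)=F(u)/\tau,\qquad \varphi_i(y)=h_i(u)/h_i(u(0)).$$

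By (2) and Assumption 1, $\tau^{-1}\mu_i^2\nabla h_i\nabla h_i^\top\preceq H+CI\preceq CH$. Hence $\nabla\varphi_i(0)$ is bounded. The derivatives of $\varphi_i$ of order $k=2,\dots,5$ are at most $C\mu_i\tau^{k/2-1}\le C$. There is therefore a constant $\epsilon_0>0$ such that

$$\varphi_i(y)\ge1/2\qquad\text{for }|y|\le\epsilon_0. \tag{8}$$

On this ball, the derivatives of $f$ of orders two to five are bounded. Moreover, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. After shrinking $\epsilon_0$, we have $\|\nabla^2f-I\|\le1/2$ on the ball. Then $\nabla f$ is injective there, $|\nabla f(y)|\ge|y|/2$, and the inverse has bounded derivatives up to order four.

Equation (1) reads $\nabla f(y)=-\tau^{-1/2}H^{-1/2}\Pi^\top d$. By continuity, its solution stays in the ball for $|d|\le\epsilon_1\sqrt\tau$, where $\epsilon_1>0$ is a constant. Furthermore,

$$z=\sqrt\tau K^{-1}\Pi H^{-1/2}y,\qquad \big\|\sqrt\tau K^{-1}\Pi H^{-1/2}\big\|^2=\tau\|K^{-1}\|\le C.$$

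Thus $\|D^kz\|\le C\tau^{-k/2}=C\Lambda\nu^{2-k}$ for $|d|\le\epsilon_1\sqrt\tau$. Taylor's theorem gives (7) on this event.

Since $\tau\ge\sqrt\sigma$, the complementary event has probability at most $C\exp(-1/(C\sqrt\sigma))$. On it, all terms are bounded by polynomials in $|d|$ and $\sigma^{-1/2}$. Its contribution is $O(\sigma^2)$, which is absorbed in (7).

**Polyhedral case.** We use the following theorem of Dikin, Stewart and Todd, see [7], [8]. If $N$ has full column rank, then $(N^\top\Delta N)^{-1}N^\top\Delta$ is bounded uniformly over all positive diagonal matrices $\Delta$.

At $u(d)$, the Hessian is $H(d)=W+\sum_i\tau h_i^{-2}\alpha_i\alpha_i^\top$. It has the form $N^\top\Delta N$, where $N$ stacks $W^{1/2}$ and the rows $\alpha_i^\top$. Hence the vectors

$$Y_i=\tau h_i^{-2}H(d)^{-1}\alpha_i$$

are bounded.

The matrix $T=H^{-1}\Pi^\top K^{-1}$ maps $v$ to the minimizer of $u^\top Hu$ subject to $\Pi u=v$. This is a weighted least-squares problem in the remaining entries of $u$. The theorem, applied to the corresponding columns of $N$, shows that $T$ is bounded.

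Set $X_i=H(d)^{-1}\alpha_i/|h_i|=Y_i/\mu_i$. The two expressions together give $|X_i|\le C/\omega(d)$. The gradients $\nabla_d|h_i|=\Pi H(d)^{-1}\alpha_i$ and $\nabla_d\mu_i=-\Pi Y_i$ are bounded. Thus $\omega(d)$ is Lipschitz, and

$$\omega(0)/\omega(d)\le1+C|d|/\sqrt\tau .$$

Let $Z=H(0)H(d)^{-1}$, and let $\partial$ be the derivative in $d$ along a unit vector $v$. With $l_i=\partial\log|h_i|=v^\top\Pi X_i$ and $\Gamma=2\sum_jl_jY_j\alpha_j^\top$, differentiation gives

$$\partial X_i=(\Gamma-l_iI)X_i,\qquad \partial Y_i=(\Gamma-2l_iI)Y_i,\qquad \partial Z=Z\Gamma^\top.$$

Each differentiation adds one factor $X_j$, together with bounded factors. By induction, $\|D^kZ\|\le C_k\|Z\|\,\omega(d)^{-k}$. Grönwall's inequality gives $\|Z\|\le\exp(C|d|/\sqrt\tau)$. Since $Dz=-T^\top Z\Pi^\top$, we obtain for all $d$

$$\|D^kz(d)\|\le C_k\,\omega^{1-k}\exp(C_k|d|/\sqrt\tau).$$

For $\sigma\le\tau$, the exponential has bounded moments of every order. Taylor's theorem then gives (7). ∎

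## IV. Bounds on the bias

In the polyhedral case we also consider a third choice of corrections. The *trimmed* corrections are given by (5), except that $M=0$ at states with $\omega<\sigma/\tau$. They discard the states closest to a change of active set.

**Proposition 2.** *There is $\epsilon>0$ with the following properties. In the general case, for $\sigma\le\epsilon\tau^2$,*

$$|b_{\rm sens}|\le C\Big(\sqrt\sigma+\frac{\sigma}{\tau^3}\Big),\qquad |b_{\rm exact}|\le C\Big(\sqrt\sigma+\frac{\sigma}{\tau^2}\Big).$$

*In the polyhedral case, $|b_{\rm sens}|\le C(\sqrt\sigma+\sigma/\tau^2)$ for $\sigma\le\epsilon\tau^2$. In that case we also have, for $\sigma\le\epsilon\tau$,*

$$|b_{\rm exact}|\le C\Big(\sqrt\sigma+\frac\sigma\tau\log\frac1\tau\Big),\qquad |b_{\rm trim}|\le C\Big(\sqrt\sigma+\frac\sigma\tau\log\frac\tau\sigma\Big).$$

*Proof.* The change of coordinates $a\mapsto\Sigma^{1/2}a$, $d\mapsto\Sigma^{-1/2}d$ preserves the assumptions and the bias. We can therefore take $\Sigma=I$. In all the stated ranges, $\sigma\Lambda^2\le\epsilon$.

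**Moments.** Define

$$\bar c=K^{-1}c,\qquad \delta=\frac1\sigma\mathbb E[z-\bar c],\qquad S=\frac1\sigma\mathbb E\big[(z-\bar c)(z-\bar c)^\top\big].$$

We have $\bar c=\mathbb E\zeta_2$ for (4), and $\bar c=\mathbb E\zeta$ for (5). By parity, $\mathbb E\zeta_3=0$ and $\mathbb E[d(\zeta_2-\bar c)^\top]=0$. Hence (7) gives

$$|\delta|\le C\sigma\Lambda/\nu^2,\qquad \|S-I\|\le C\sigma(\Lambda/\nu+\Lambda^2)\le C\sigma\Lambda^2. \tag{9}$$

We choose $\epsilon\le 1/2$ so that $\|S-I\|\le1/2$.

**Remainder of $Q$.** Let $R(v)=Q(s,\pi+v)-V-G^\top v$, so that $|\nabla R(v)|\le C|v|$. We split

$$\operatorname{Cov}(z,R(e))=-\mathbb E[d\,R(-Kd)]-\mathbb E\big[d\,(R(e)-R(-Kd))\big]+\operatorname{Cov}(\zeta,R(e)).$$

By Gaussian integration by parts, the first term equals $\sigma K\,\mathbb E\nabla R(-Kd)$. We have $e+Kd=K\zeta$ and $\|\zeta\|_4\le C\sigma\Lambda\le C\sqrt\sigma$. Hölder's inequality bounds the other two terms by $C\sigma^2\Lambda$. Thus

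$$\frac1\sigma\operatorname{Cov}(z,R(e))=Kr_1+r_2,\qquad |r_1|\le C\sqrt\sigma,\quad |r_2|\le C\sigma\Lambda. \tag{10}$$

**Exact and trimmed corrections.** With (5), equation (3) gives $\widehat{\nabla J}=\mathbb E_\rho[P\Sigma_e^{-1}\operatorname{Cov}(e,Q)]$. Put $B=PK^{-1}$, so that $\|B\|\le C/\tau$. Then

$$b_{\rm exact}=\frac1\sigma\mathbb E_\rho\big[BS^{-1}\operatorname{Cov}(z,R(e))\big]. \tag{11}$$

By (10), the contribution of a state is $Pr_1+B(S^{-1}-I)Kr_1+BS^{-1}r_2$. Since $\sqrt\sigma\Lambda\le1$, its norm is at most $C(\sqrt\sigma+\sigma\Lambda/\tau)$. This proves the bound in the general case.

In the polyhedral case, Assumption 2 gives, for $0<t\le1$,

$$\mathbb E_\rho\big[\omega^{-k}\mathbf 1_{\omega\ge t}\big]\le1+Ck\int_t^1x^{-k}\,dx. \tag{12}$$

Taking $k=1$ and $t=\sqrt\tau$ bounds $b_{\rm exact}$. For the trimmed corrections, the retained states contribute as in (11), and each discarded state contributes $-PG$. The discarded states have probability at most $C\sigma/\tau$. Taking $t=\sigma/\tau$ in (12) bounds $b_{\rm trim}$.

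**Sensitivity-based corrections.** The regressor in (3) is now $B(z-\bar c)$. Define

$$x=B^\top w-KG,\qquad r=\delta\,\big(V-\hat V+G^\top c+\mathbb ER(e)\big)+\frac1\sigma\operatorname{Cov}(z,R(e)).$$

Equation (3) becomes

$$\mathbb E_\rho[B(Sx-r)]=0. \tag{13}$$

Since $b_{\rm sens}=\mathbb E_\rho[Bx]$, it follows that

$$b_{\rm sens}=\mathbb E_\rho[B(I-S)x]+\mathbb E_\rho[Br]. \tag{14}$$

By (9) and (10), $|r-Kr_1|\le C\sigma\Lambda/\nu^2$. In particular, $r$ is bounded for $\sigma\le\epsilon\tau^2$.

Multiplying (13) by $w^\top$ and writing $y=B^\top w$ gives

$$\mathbb E_\rho[y^\top Sy]=\mathbb E_\rho[y^\top(SKG+r)].$$

Since $S\succeq I/2$, the Cauchy–Schwarz inequality yields $\mathbb E_\rho|y|^2\le C$, and so $\mathbb E_\rho|x|^2\le C$. Therefore

$$|b_{\rm sens}|\le C\sqrt\sigma+\frac{C\sigma}\tau\Big(\sup_s\Lambda^2+\mathbb E_\rho[\Lambda/\nu^2]\Big).$$

In the general case, the bracket equals $2/\tau^2$. In the polyhedral case it is at most $C/\tau$, by (12) with $k=3$ and $t=\sqrt\tau$. ∎

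The proof does not require $\mathbb E_\rho[PMP^\top]$ to be well conditioned, or even invertible. Redundant MPC parametrizations are therefore covered.

## V. Sharpness of the thresholds

In this section the states are drawn independently from $\rho$, whatever the inputs. Hence $Q-V=L(s,a)-L(s,\pi)$, and $\nabla J=\mathbb E_\rho[PG]$ exactly. All limits are taken as $(\sigma,\tau)\to(0,0)$. When a cost is written in terms of $e=a-\pi(s)$, the function $\pi$ is frozen at the current parameters.

### A. A curved constraint

We use the disc example of [1], with a target that depends on the state:

$$\Phi=\tfrac12\big|u-s-(\theta_1,\theta_2)^\top\big|^2,\qquad h=|u|^2-\theta_3,\qquad \theta=(0,0,1),\qquad \Sigma=I.$$

Let $s=\ell n$, with $n=(\cos\phi,\sin\phi)^\top$, and let $t=(-\sin\phi,\cos\phi)^\top$. The variables $\ell$ and $\phi$ are independent and uniform on $[2,3]$ and $[-90^\circ,90^\circ]$, respectively. We write

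$$m=\ell-1,\qquad \kappa=\frac{m^4}{2\ell^4},\qquad \lambda=\frac\sigma{\tau^2}.$$

**Proposition 3.** *The following instances satisfy Assumption 1.*

*(i) Let $L=(t_1t-n)^\top a$ and $\hat V=V$. Then $\partial J/\partial\theta_3\to-1/2$. If $\lambda\to0$, the corrections (4) give*

$$b_3=(C_0+o(1))\,\sigma/\tau^3$$

*for a constant $C_0>0$.*

*(ii) Take the same cost, baseline and corrections, but learn only $\theta_1,\theta_2$. Then $\nabla J$ has a nonzero limit and, whatever the behaviour of $\lambda$,*

$$\widehat{\nabla J}=\frac{\nabla J}{1+\lambda\,\mathbb E_\rho[\kappa]/2}+o(1).$$

*(iii) For each $(\sigma,\tau)$ there are a cost quadratic in $a$ and a baseline with $|V-\hat V|=O(\sigma)$ such that $\widehat{\nabla J}=0$ for every choice of $M$ and $c$, while*

$$\frac{\partial J}{\partial\theta_3}=(1+o(1))\,\mathbb E_\rho\Big[\frac{\lambda\kappa}{1+\lambda\kappa}\Big].$$

*Proof.* The solution is radial: $g(d)=p(|s-d|)\,(s-d)/|s-d|$, where $p=p(\ell)$ solves

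$$(\ell-p)(\theta_3-p^2)=2\tau p.$$

For $\ell\in[3/2,4]$, the implicit function theorem shows that $p$ is smooth in $(\ell,\theta_3,\tau)$ up to $\tau=0$. At $\theta_3=1$,

$$p=1-\frac\tau m+O(\tau^2),\quad p'=\frac\tau{m^2}+O(\tau^2),\quad p''=O(\tau),\quad \partial_{\theta_3}p=\frac12+O(\tau).$$

With $q=p/\ell$,

$$K=p'\,nn^\top+q\,tt^\top,\qquad P=\begin{bmatrix}K\\ \partial_{\theta_3}p\;n^\top\end{bmatrix}.$$

The multiplier tends to $m/2$, so Assumption 1a–c holds. Item d is immediate for each cost used below.

Write $-d=v_1n+v_2t$. The components of $e$ along $n$ and $t$ are

$$e_n=p'v_1+\tfrac12p''v_1^2+\tfrac12q'v_2^2+O(|v|^3),\qquad e_t=qv_2+q'v_1v_2+O(|v|^3).$$

The remainders are uniform in $\tau$ and $s$, and the expansions hold for all $v$ because $|e|\le2$. Since $q'=-\ell^{-2}+O(\tau)$, both (4) and (5) give

$$\begin{aligned}\mathbb E(e_n-c_n)^2&=\sigma p'^2+\frac{\sigma^2}{2\ell^4}(1+o(1)),\\ \mathbb Ee_t^2&=\sigma q^2+O(\sigma^2),\\ \operatorname{Cov}(e_n,e_t^2)&=-\frac{\sigma^2}{\ell^4}(1+o(1)).\end{aligned} \tag{15}$$

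Under $v_2\mapsto-v_2$, the component $e_t$ is odd and $e_n$ is even. Thus $c_t=0$, and $e_t$ is uncorrelated with $e_n$ and with $e_t^2$. In every regime, it follows that

$$S=I+\lambda\kappa\,nn^\top+o(\lambda). \tag{16}$$

(i) We have $n^\top G=-1$, which gives the limit of $\partial J/\partial\theta_3$. Also $R=0$, $|c|=O(\sigma)$ and $|\eta-c|=O(\sigma^{3/2})$. Hence

$$r=\delta\,G^\top c=O(\sigma^{3/2}/\tau)=o(\lambda).$$

After its last row is multiplied by $2\tau$, the matrix $B$ converges uniformly to

$$B_0=\begin{bmatrix}I\\ m^2n^\top\end{bmatrix},\qquad\text{and}\qquad \mathbb E_\rho[B_0B_0^\top]\succ0.$$

Moreover, $KG\to t_1t/\ell$. By (13), $x$ converges uniformly to $x_0=B_0^\top w^0-t_1t/\ell$, where $w^0$ solves $\mathbb E_\rho[B_0x_0]=0$. With $\bar n=\mathbb E_\rho[n_1]\in(0,1)$, these equations are $w^0_2=0$ and

$$w^0_1+\bar n\,\mathbb E_\rho[m^2]\,w^0_3=\tfrac12\mathbb E_\rho[1/\ell],\qquad \bar n\,\mathbb E_\rho[m^2]\,w^0_1+\mathbb E_\rho[m^4]\,w^0_3=0.$$

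They imply $w_1^0>0>w_3^0$.

The average of $n^\top x_0$ over $\phi$ is $\xi(m)=\bar nw_1^0+w_3^0m^2$. This function is strictly decreasing and satisfies $\mathbb E_\rho[m^2\xi]=0$, so it vanishes at some $m_*\in(1,2)$. Since $\kappa$ is strictly increasing in $m$,

$$2C_0:=-\mathbb E_\rho[m^2\kappa\,\xi]=-\mathbb E_\rho\big[m^2(\kappa-\kappa(m_*))\,\xi\big]>0.$$

Equations (14) and (16) now give $2\tau b_3=2C_0\lambda+o(\lambda)$.

(ii) Here $B=I$ and $\widehat{\nabla J}=w$. The identity (13) and the estimate $r=o(\lambda)$ hold for any $\lambda$. Since $n^\top KG=O(\tau)$, (16) gives $SKG=KG+o(\lambda)$. Using $\mathbb E_\rho[nn^\top]=I/2$, we obtain

$$\Big(\big(1+\lambda\,\mathbb E_\rho[\kappa]/2\big)I+o(\lambda)\Big)w=\nabla J+o(\lambda).$$

This gives the formula, and $\nabla J\to(\tfrac12\mathbb E_\rho[1/\ell],0)^\top$.

(iii) By (15),

$$\chi:=-\frac{\operatorname{Cov}(e_n,e_t^2)}{\operatorname{Var}(e_n)}=(1+o(1))\frac{2\lambda\kappa}{1+\lambda\kappa}.$$

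Take $L=e_t^2+\chi e_n$ and $\hat V=V+\mathbb EL$. At each state, $Q-\hat V=L-\mathbb EL$ is orthogonal to every affine function of $e$. Hence $w=0$ solves (3) for all $M$ and $c$. On the other hand, $G=\chi n$, which gives the stated derivative. ∎

When $\tau^3\ll\sigma\ll\tau^2$, the estimate in (i) tends to $+\infty$ while the true derivative tends to $-1/2$. Yet the covariance approximation has vanishing relative error, by (16). That error varies with the state and slightly reweights the least-squares problem. The constraint parameter then amplifies the change by $1/\tau$.

Part (ii) concerns parameters that appear only in the cost, which is the favourable case of [1, Prop. 3]. Even there, the estimate based on (4) collapses to zero when $\sigma\gg\tau^2$.

### B. Bound constraints

Consider three inputs and one parameter, evaluated at $\theta=0$:

$$\Phi=\tfrac12\big|u-(s_1,s_2,0)^\top\big|^2,\qquad u_1\ge\theta,\qquad u_2\ge0.$$

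The state is uniform on $[-2,-1]\times[-1,1]$. The matrix $\Sigma$ has diagonal entries $1$ and off-diagonal entries $1/2$, so $(\Sigma^{-1})_{12}=-1/2$. A linear change of inputs gives an equivalent example with $\Sigma=I$.

**Proposition 4.** *The following instances satisfy Assumptions 1 and 2.*

*(i) Let $L=0$ and $\hat V=1$. If $\sigma/\tau\to0$, then*

$$b_{\rm sens}=\Big(\frac7{96}+o(1)\Big)\frac\sigma{\tau^2}.$$

*(ii) Let $L=a_3^2$ and $\hat V=V$. If $\sigma/\tau\to0$, then*

$$b_{\rm exact}=-\Big(\frac7{48}+o(1)\Big)\frac\sigma\tau\log\frac1\tau.$$

*(iii) Remove the second input. For each $(\sigma,\tau)$ there are a quadratic cost and a baseline such that $\widehat{\nabla J}=0$ for every $M$ and $c$, while $|\nabla J|\ge\min\{1,\sigma/\tau\}/C$.*

*Proof.* Put $v=-d$ and $\psi(x)=\frac12\big(x+\sqrt{x^2+4\tau}\big)$. Then

$$g=\big(\psi(s_1+v_1),\ \psi(s_2+v_2),\ v_3\big)^\top,\qquad P=\big(1-\psi'(s_1),\,0,\,0\big).$$

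Since $\mu_i+|h_i|=\sqrt{s_i^2+4\tau}$, the assumptions on the optimization problem hold. We will use

$$\psi'(x)+\psi'(-x)=1,\quad \psi'(x)\psi'(-x)=\frac\tau{x^2+4\tau},\quad \psi''(x)=\frac{2\tau}{(x^2+4\tau)^{3/2}}. \tag{17}$$

These identities give $B=PK^{-1}=(\beta,0,0)$ with $\tau\beta=s_1^2+O(\tau)$, and we have $\mathbb E_\rho[s_1^2]=7/3$. If $\sigma/\tau\to0$, Proposition 1 gives $S\to\Sigma$ uniformly in the state.

(i) The true gradient is zero. The regressor is $\beta\,[\Sigma^{-1}(z-\bar c)]_1$, and its second moment is $\sigma PMP^\top(1+o(1))$. Therefore

$$b_{\rm sens}=-(1+o(1))\,\mathbb E_\rho\big[\beta\,(\Sigma^{-1}\delta)_1\big]. \tag{18}$$

We have $\delta_3=0$. Applying (7) with $k=5$ to each scalar problem gives

$$\delta_i=\frac\sigma8\,\frac{\psi^{(4)}(s_i)}{\psi'(s_i)}+O\Big(\frac{\sigma^{3/2}}{(s_i^2+\tau)^2}\Big),\qquad i=1,2.$$

Thus $\delta_1=O(\sigma)$. The remainder in $\delta_2$ has mean $O((\sigma/\tau)^{3/2})$.

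The function $\psi^{(4)}$ is even. By (17), the even part of $1/\psi'$ is $2+x^2/(2\tau)$. Integration by parts then gives

$$\int_{-1}^1\frac{\psi^{(4)}}{\psi'}\,dx=\Big[\Big(2+\frac{x^2}{2\tau}\Big)\psi'''-\frac x\tau\psi''+\frac{\psi'}\tau\Big]_{-1}^1=\frac1\tau+O(1).$$

Hence $\mathbb E_\rho[\delta_2]=(1+o(1))\,\sigma/(16\tau)$. Since $s_1$ and $s_2$ are independent, (18) yields the constant $\frac73\cdot\frac12\cdot\frac1{16}=\frac7{96}$.

(ii) Here $G=0$ and $R(e)=v_3^2$, and (11) holds for any $\Sigma$. We have $\operatorname{Cov}(z_3,v_3^2)=0$. For $i=1,2$, two Gaussian integrations by parts give

$$\operatorname{Cov}(z_i,v_3^2)=\frac{\sigma^2}4\,\frac{\mathbb E\psi''(s_i+v_i)}{\psi'(s_i)}=(1+o(1))\frac{\sigma^2}4\,\frac{\psi''(s_i)}{\psi'(s_i)}.$$

The last step is uniform in the state, because $|(\log\psi'')'|\le1/\sqrt\tau$ and $\sigma/\tau\to0$.

The ratio $\psi''/\psi'$ is bounded at $s_1$. Its mean at $s_2$ is

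$$\frac12\log\frac{\psi'(1)}{\psi'(-1)}=\frac12\log\frac1\tau+o(1).$$

Substitution in (11) yields the constant $\frac73\cdot(-\frac12)\cdot\frac14\cdot\frac12=-\frac7{48}$.

(iii) Now $e=(e_1,e_3)^\top$. Let $X=s_1+v_1$ and $\chi=\Sigma_e^{-1}\operatorname{Cov}(e,e_3^2)$. We have

$$\operatorname{Cov}(e_3,e_3^2)=0,\quad \operatorname{Cov}(e_1,e_3)=\frac\sigma2\mathbb E\psi'(X),\quad \operatorname{Cov}(e_1,e_3^2)=\frac{\sigma^2}4\mathbb E\psi''(X).$$

Solving for $\chi$ gives $|\chi_3|\le\chi_1/2$ and

$$\chi_1\ge\frac{\operatorname{Cov}(e_1,e_3^2)}{\operatorname{Var}(e_1)}\ge\frac{\sigma\,\mathbb E\psi''(X)}{4\,\mathbb E[\psi'(X)^2]},$$

where the second step is the Gaussian Poincaré inequality.

Since $\psi'$ is increasing and $s_1\le-1$,

$$\sigma\,\mathbb E\psi''(X)=\mathbb E\big[v_1(\psi'(X)-\psi'(s_1))\big]\ge\tfrac12\,\mathbb E\big[(\psi'(X)-\psi'(s_1))\mathbf 1_{X\ge-1/2}\big].$$

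Together with $0<\psi'<1$ and $\psi'(-1/2)\le8\tau$, this implies

$$\mathbb E[\psi'(X)^2]\le C\tau^2+4\sigma\,\mathbb E\psi''(X).$$

By (17), $\mathbb E\psi''(X)\ge\tau/C$. It follows that $\chi_1\ge\min\{1,\sigma/\tau\}/C$.

Take

$$L=\frac{e_3^2-\chi^\top e}{\max\{1,\chi_1\}},\qquad \hat V=V+\mathbb EL .$$

These satisfy Assumption 1d. Again $Q-\hat V$ is orthogonal to all affine functions of $e$, so $\widehat{\nabla J}=0$. Finally, $PG=-(1-\psi'(s_1))\min\{1,\chi_1\}$, and $\psi'(s_1)\le1/2$. ∎

### C. Critical variances

Fix a sequence $(\sigma,\tau)\to(0,0)$. We call a choice of corrections *consistent* along it if $b\to0$ on every instance of the case considered. The cost and baseline of an instance may vary along the sequence, provided that the constants in the assumptions do not.

**Proposition 5.** *The corrections (4) and (5) are consistent if and only if $\sigma/\sigma_\star(\tau)\to0$, with $\sigma_\star$ given by the first and second rows of Table I, respectively. Consistent corrections exist if and only if this condition holds for the third row.*

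*Proof.* Sufficiency follows from Proposition 2. The third row is attained by the exact corrections in the general case, and by the trimmed corrections in the polyhedral case.

For necessity, pass to a subsequence on which $\sigma/\sigma_\star$ is bounded away from zero. In the general case, we may also assume that $\sigma/\tau^2$ either is bounded away from zero or tends to zero. If it is bounded away from zero, Proposition 3(iii) rules out all corrections. It can tend to zero only for the first row, and then Proposition 3(i) applies.

In the polyhedral case, we argue in the same way with $\sigma/\tau$. If this ratio is bounded away from zero, Proposition 4(iii) rules out all corrections. If it tends to zero, Proposition 4(i) and (ii) cover the first two rows. ∎

These are worst-case, asymptotic statements, and a particular problem may tolerate a larger variance. The simulations in [1] use a curved constraint with $\sigma=10^{-3}$ and $\tau=10^{-2}$, so that $\sigma/\tau^3=10^3$. This tuning lies outside the guaranteed range, but our results do not quantify the bias in that experiment.

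## VI. Exploration without a second solve

The thresholds come from the nonlinearity of the map $d\mapsto g(d)$. They disappear if the exploration is linear in the noise. The following scheme is the ellipsoidal sampling used in bandit optimization [11], [12], applied to the first MPC input. We include it to show that safety alone does not force any relation between $\sigma$ and $\tau$.

With $\epsilon_0$ from (8) and $\xi$ uniform on the unit sphere, set

$$U=\big(\sigma^{-1}I+(\epsilon_0^2\tau K)^{-1}\big)^{-1},\qquad e=U^{1/2}\xi,\qquad c=0,\qquad M=U^{-1}. \tag{19}$$

**Proposition 6.** *Under Assumption 1, the input $\pi+e$ given by (19) is the first input of a feasible MPC plan. Moreover, $|b|\le C\sqrt\sigma$, uniformly in $\tau$.*

*Proof.* With $T=H^{-1}\Pi^\top K^{-1}$, the plan $u(0)+Te$ has first input $\pi+e$. Since $U\preceq\epsilon_0^2\tau K$,

$$(Te)^\top H(Te)=e^\top K^{-1}e\le\epsilon_0^2\tau.$$

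The plan is therefore feasible by (8).

The exploration is centred, with covariance $U/n_a$. Equation (3) and the divergence theorem give

$$\widehat{\nabla J}=\mathbb E_\rho\big[n_aPU^{-1/2}\xi\,Q(s,\pi+U^{1/2}\xi)\big]=\mathbb E_\rho\big[P\,\nabla_aQ(s,\pi+U^{1/2}\xi')\big],$$

where $\xi'$ is uniform in the unit ball. Since $U\preceq\sigma I$, Assumption 1d gives the bound. ∎

For a convex cost and convex quadratic constraints, one can take $\epsilon_0=1$ in (19), because the Dikin ellipsoid is feasible [10]. The scheme then needs one solve per step and only first-order sensitivities.

On the disc, (19) explores the normal direction with a standard deviation of order $\tau$ whenever $\sigma\ge\tau^2$. In its consistent range, the sensitivity-based method reaches only $\tau\sqrt\sigma=o(\tau^{5/2})$.

## VII. Conclusion

We have determined how the exploration variance must scale with the barrier parameter when a compatible critic is trained on cost-disturbed interior-point solutions. The sensitivity-based corrections are consistent exactly when $\sigma=o(\tau^3)$ in general, and when $\sigma=o(\tau^2)$ for polyhedral linear MPC. In both cases, the best possible corrections gain one power of $\tau$. In the polyhedral case the exact moments miss this optimum by a logarithmic factor, which is recovered by discarding states near a change of active set.

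Going beyond these thresholds requires a different exploration or a different form of critic. The results concern the bias with infinite data, and finite-sample effects have not been treated.

## References

[1] S. Gros and M. Zanon, "Towards safe reinforcement learning using NMPC and policy gradients: Part II – Deterministic case," arXiv:1906.04034, 2019.

[2] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller, "Deterministic policy gradient algorithms," *ICML*, 2014.

[3] S. Gros and M. Zanon, "Bias correction in reinforcement learning via the deterministic policy gradient method for MPC-based policies," *American Control Conference*, 2021.

[4] A. B. Kordabad, H. N. Esfahani, and S. Gros, "Bias correction in deterministic policy gradient using robust MPC," arXiv:2104.02413, 2021.

[5] L. Liu, J. He, and R. Tsai, "Linear regression on manifold structured data: the impact of extrinsic geometry on solutions," arXiv:2307.02478, 2023.

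[6] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie, "Improved sample complexity of imitation learning for barrier model predictive control," arXiv:2410.00859, 2024.

[7] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications*, vol. 112, 1989.

[8] M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Operations Research*, vol. 38, 1990.

[9] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[11] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," *COLT*, 2008.

[12] A. Saha and A. Tewari, "Improved regret guarantees for online smooth convex optimization with bandit feedback," *AISTATS*, 2011.
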